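\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\cvar}{CVaR}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Geometrically weighted sample average approximation\\ is nearly minimax optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample average approximation is used both to produce candidate solutions of a stochastic program and to estimate their optimality gaps. In high dimension it can succeed at the second task and fail at the first. We show that a change of weights removes this discrepancy. We give $k$ independent replications the weights $1/2,1/4,\ldots,2^{-k}$, add a small random linear cost, and solve once. For $k$ logarithmic in the problem parameters, the expected optimality gap is, up to a prescribed tolerance, at most $k$ times the mean of the traditional gap estimator at an optimal solution, maximized over a family of first-stage costs. This holds for any risk measure and any sampling scheme, without convexity or a uniform law of large numbers. No method can improve the factor $k$ by more than a constant. For i.i.d.\ sampling we prove a converse. It shows that this single method attains, up to logarithmic factors, the minimax rate of every convex Lipschitz program with a variable cost vector, and of every nonconvex Lipschitz family that is closed under adding linear and scenario costs. The converse covers risk measures with a minimization representation, up to their plug-in bias.

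\medskip\noindent
\textbf{Keywords} Stochastic programming $\cdot$ Sample average approximation $\cdot$ Optimality gap estimation $\cdot$ Risk measures $\cdot$ Minimax rates

\smallskip\noindent
\textbf{Mathematics Subject Classification} 90C15 $\cdot$ 62C20
\end{abstract}

\section{Introduction}\label{sec:intro}

We study the stochastic program
\begin{equation}\label{eq:main}
 z^*:=\min_{x\in\X}\ \{c(x)+F(x)\},\qquad F(x):=\rho(f_x).
\end{equation}
The set $\X$ is nonempty and compact, and is scaled so that $\X\subseteq[0,1]^d$. It need not be convex. The \emph{first-stage cost} $c$ is known. The random cost $f_x=f(x,\xi)$ depends on a scenario $\xi\in\Xi$ with distribution $\Prob$, and $\rho$ is a risk measure, possibly the expectation. A sample of $n$ scenarios gives the approximation $F_n(x):=\rho^n(f_x)$, where $\rho^n$ and $\E^n$ denote risk and expectation under the empirical distribution. All costs and objectives are real-valued and lower semi-continuous on $\X$. We take $F_n$ to be a normal integrand with $\E\sup_x|F_n(x)|<\infty$, so minimizers can be selected measurably \cite[Theorem~14.37]{RW}.

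For a function $A$ on $\X$, write $\gap(x;A):=A(x)-\min_{\X}A$. The optimality gap of $x$ and its traditional estimator \cite{MMW} are
\[
 G(x):=\gap(x;c+F),\qquad G_n(x):=\gap(x;c+F_n).
\]
The sample average approximation (SAA) $\min_{\X}(c+F_n)$ thus has two uses. Its minimizer is a candidate solution, and its value is the benchmark against which an independently chosen candidate is assessed \cite{BM,MMW}. Van Beesten, Koning and Morton \cite{BKM} made such assessments valid for risk measures of the form
\begin{equation}\label{eq:min}
 \rho(Y)=\min_{u\in\mathcal U}\E[r(Y,u)],
\end{equation}
by fitting $u$ on a separate, fresh sample.

An assessment is informative only if it reports a small gap for an optimal solution. We ask whether this property is already enough to \emph{find} a good solution. For the ordinary SAA it is not. There are convex problems in which $G_n$ has mean $O(n^{-1/2})$ at an optimal solution, while the SAA solution keeps a gap of constant size until $n$ is of order $d$; see Section~\ref{sec:traditional}.

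Our main result is that the answer becomes yes once the scenarios are weighted unequally. Section~\ref{sec:weighted} considers the problem
\begin{equation}\label{eq:H}
 \min_{x\in\X}H(x),\qquad H(x):=c(x)+\lambda a^Tx+\sum_{j=1}^k2^{-j}F_n^j(x),
\end{equation}
where $F_n^1,\ldots,F_n^k$ are independent replications of $F_n$, the vector $a$ is random, and $\lambda$ is small. For a tolerance $\delta$, a Lipschitz constant $\Lambda$, and $k$ of order $\log(d\Lambda/\delta)$, its solution $\hat x$ satisfies
\[
 \E[G(\hat x)]\le k\gamma_n+\delta .
\]
Here $\gamma_n$ is the largest mean of the gap estimator at an optimal solution, as the first-stage cost varies over a suitable family (Theorem~\ref{thm:main}). Section~\ref{sec:prob} gives the corresponding probabilistic bound.

Section~\ref{sec:optimal} proves a converse: if any method solves a family of problems well, then $\gamma_n$ is small. So the mean of the gap estimator determines the minimax rate of the family, and \eqref{eq:H} attains this rate up to logarithms without being told the structure responsible for it (Theorem~\ref{thm:minimax}). The same section shows that the factor $k$ is sharp. Section~\ref{sec:coherent} bounds $\gamma_n$ for mixed-binary programs under law invariant coherent risk measures.

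\section{Traditional sample average approximation}\label{sec:traditional}

\subsection{Existing literature: accurate values, poor solutions}

The classical analysis of SAA solutions bounds $F_n-F$ uniformly on $\X$, which leads to sample sizes that grow with $\log|\X|$ or $d$ \cite{KSH}. The SAA value can be far more accurate than this suggests. For convex problems, Guigues, Juditsky and Nemirovski \cite{GJN} control it through subgradients at a single optimal point, and their bound is free of $d$ in Euclidean geometry.

SAA solutions do not share this accuracy \cite{Feldman,SSSS}. For every $N$, Burla and Livni \cite[Theorem~1]{BL} construct a convex $1$-Lipschitz problem on the unit ball of $\R^{6N}$ with the following property. With probability at least $1/2$, every point that solves the $N$-scenario SAA to an accuracy of order $N^{-3/2}$ has a gap of constant size. Carmon, Livni and Yehudayoff \cite{CLY} show that, in any norm, the SAA reaches gap $\varepsilon$ with $\tilde O(d/\varepsilon)$ scenarios plus the number needed for linear costs.

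The established remedies are tailored to the problem. Regularization \cite{SSSS} and mirror descent \cite{NJLS} need convexity and a strongly convex function that fits the geometry. Optimal rates have been derived class by class, for instance for integer variables \cite{CZMB} and for linear objectives \cite{YY}. For general risk-neutral problems, Shalev-Shwartz et al.\ \cite{SSSS} prove that a problem can be solved from samples if and only if it has a stable approximate SAA rule. Their equivalence does not preserve rates, and it does not obtain the rule from an SAA solver. Replications have also been combined by averaging their values \cite{LQ} or their solutions \cite{Birge}. We combine their objective functions.

\subsection{The gap estimator at an optimal solution}

For a family $\C$ of first-stage costs, define
\begin{equation}\label{eq:gamma}
 \gamma_n(\C):=\sup\Big\{\E\big[\gap(y;c'+F_n)\big]\ :\ c'\in\C,\ y\in\argmin_{\X}(c'+F)\Big\}.
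\end{equation}
This is the largest gap that the traditional estimator reports, on average, when the true gap is zero. It is closely tied to the bias of the SAA value,
\[
 \beta_n(c'):=\min_{\X}(c'+F)-\E\big[\min_{\X}(c'+F_n)\big].
\]
Let $\rho$ have the form \eqref{eq:min}, and let sample means be unbiased. Then $\E[F_n(y)]\le F(y)$ by \cite[Lemma~1]{BKM}, and so, for $y$ as in \eqref{eq:gamma},
\begin{equation}\label{eq:bias}
 \E\big[\gap(y;c'+F_n)\big]=\beta_n(c')-\big(F(y)-\E[F_n(y)]\big)\le\beta_n(c').
\end{equation}
Equality holds when $\rho=\E$.

A family of costs is needed in \eqref{eq:gamma}, as the next example shows.

\begin{example}[One first-stage cost is not enough]
Let $\X=\{0,1\}^d$, $c=0$ and $\rho=\E$. For an unknown $\theta\in\X$, a scenario is a pair $(i,\theta_i)$ with $i$ uniform, and its cost is $|x_i-\theta_i|$. Then $G_n(\theta)=0$ for every sample. Yet if $\theta$ is uniform on $\X$, any method with $N$ scenarios gets each unobserved coordinate wrong with probability $1/2$. Its expected gap is at least $(1-N/d)/2$.
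\end{example}

\begin{definition}[Admissible family]\label{def:adm}
A family $\C$ of first-stage costs is \emph{admissible} if either
\begin{enumerate}
\item[(a)] $\C$ is a convex cone containing the linear functions and all realizations of $F_n$; or
\item[(b)] $\X$, $F$ and all realizations of $F_n$ are convex, and $\C$ is the set of linear functions.
\end{enumerate}
\end{definition}

Every problem belongs to a family of type (a), namely the cone generated by $c$, the linear functions and the realizations of $F_n$. The members of this cone need not be convex functions. Type (b) is a fixed convex program in which only the cost vector varies. The following lemma reduces (b) to (a).

\begin{lemma}[Linear costs suffice under convexity]\label{lem:linear}
Let $\X$ be convex, and let $F$ be convex and Lipschitz. Then $\gamma_n$ has the same value for the family of all convex costs as for the family of linear costs.
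\end{lemma}
\begin{proof}
Let $c'$ be convex and let $y$ minimize $c'+F$. Extend $F$ to a convex Lipschitz function on $\R^d$, and set $c'=+\infty$ outside $\X$. The sum rule for subdifferentials gives $v\in\partial c'(y)$ with $-v\in\partial F(y)$. Put $\ell(x):=v^Tx$. Then $y$ minimizes $\ell+F$, and $c'(y)-c'(x)\le\ell(y)-\ell(x)$ for all $x\in\X$. Hence $\gap(y;c'+F_n)\le\gap(y;\ell+F_n)$. The reverse inequality between the two suprema holds because linear costs are convex.
\end{proof}

\section{Geometrically weighted approximation}\label{sec:weighted}

A small $\gamma_n$ says that true optimal solutions are good for the sample problem. We need the opposite implication. The next lemma supplies it for the \emph{sum} of a true and a sample objective.

\begin{lemma}[Transfer of gaps]\label{lem:transfer}
Let $A$ and $B$ be lower semi-continuous on $\X$, and let $y$ minimize $A$. Then, for all $x\in\X$,
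\[
 \gap(x;A)\le\gap(x;A+B)+\gap(y;B).
\]
\end{lemma}
\begin{proof}
We have $A(x)-A(y)=\big[(A+B)(x)-(A+B)(y)\big]+\big[B(y)-B(x)\big]$. The first bracket is at most $\gap(x;A+B)$ and the second is at most $\gap(y;B)$.
\end{proof}

Take $A=c+F$ and $B=c+F_n$. Then $A+B=(2c+F_n)+F$ is another problem of the form \eqref{eq:main}, in which the unknown function $F$ has half of its former relative weight. The price of this step is one gap estimate at an optimal solution. We repeat the step, each time with a sample that is independent of the current first-stage cost. This independence plays the same role as the fresh sample of \cite{BKM}. After $k$ steps, $F$ has weight $2^{-k}$ and we would like to delete it. A random linear cost ensures that the deletion barely moves the minimizer.

\begin{lemma}[Near-minimizers are close]\label{lem:isolation}
Let $h$ be lower semi-continuous on $\X$, let $\lambda,\eta>0$, and let $a$ be uniform on $[0,1]^d$. There is a random variable $\Delta\ge0$ with $\E[\Delta]\le d\sqrt{8\eta/\lambda}$ such that any two $\eta$-optimal solutions of $\min_{x\in\X}\{h(x)+\lambda a^Tx\}$ are within $\ell_1$-distance $\Delta$.
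\end{lemma}
\begin{proof}
For $a\in\R^d$ let $M(a):=\min_{x\in\X}\{h(x)/\lambda+a^Tx\}$. Fix $t>0$, let $\mathbf e_i$ be the $i$th unit vector, and put $q_i(a):=[M(a+t\mathbf e_i)-M(a)]/t$. Since $\X\subseteq[0,1]^d$, we have $0\le q_i\le1$. An $\eta$-optimal $x$ satisfies $M(a\pm t\mathbf e_i)\le M(a)+\eta/\lambda\pm tx_i$, that is,
\[
 q_i(a)-\frac{\eta}{\lambda t}\ \le\ x_i\ \le\ q_i(a-t\mathbf e_i)+\frac{\eta}{\lambda t}.
\]
Let $\Delta$ be the sum of the lengths of these $d$ intervals. With the other coordinates of $a$ fixed, regard $q_i$ as a function of $s=a_i$. Then
\[
 \int_0^1\big[q_i(s-t)-q_i(s)\big]\,ds=\int_{-t}^0q_i(s)\,ds-\int_{1-t}^1q_i(s)\,ds\le t .
\]
So $\E[\Delta]\le d\,(t+2\eta/(\lambda t))$. Take $t=\sqrt{2\eta/\lambda}$.
\end{proof}

Lemma~\ref{lem:isolation} is a variant of the isolation lemma \cite{MVV} and of the stability estimates for perturbed leaders \cite{KV,SN}. Geometrically growing quadratic penalties appear in recursive regularization and localization \cite{AZ,DDXZ,FKT}. Those methods solve a sequence of strongly convex problems, whereas our intermediate problems occur only in the proof.

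Given $\Lambda>0$ and a tolerance $\delta\in(0,\Lambda]$, set
\begin{equation}\label{eq:par}
 k:=\big\lceil10+4\log_2d+3\log_2(\Lambda/\delta)\big\rceil,\qquad
 \lambda:=\frac{\delta}{8d},\qquad \eta:=2^{-k}\Lambda d .
\end{equation}

\begin{theorem}[Optimality gap of the weighted SAA]\label{thm:main}
Let $\C$ be admissible and $c\in\C$. Suppose that $F$ is $\Lambda$-Lipschitz in the $\ell_1$-norm, and that the same is true either of $c$ or of every realization of $F_n$. Let $F_n^1,\ldots,F_n^k$ be independent copies of $F_n$, and let $a$ be independent of them and uniform on $[0,1]^d$. Then every $\eta$-optimal solution $\hat x$ of \eqref{eq:H} satisfies
\[
 \E[G(\hat x)]\le k\,\gamma_n(\C)+\delta .
\]
\end{theorem}
\begin{proof}
If $\C$ is of type (b), Lemma~\ref{lem:linear} lets us replace it by the cone of convex costs. So assume that it is of type (a). Define
\[
 c_1(x):=c(x)+\lambda a^Tx,\qquad c_{j+1}:=2c_j+F_n^j,\quad j=1,\ldots,k .
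\]
Each $c_j$ lies in $\C$, and $c_{k+1}=2^kH$. For $j=1,\ldots,k+1$, select a minimizer $y_j$ of $c_j+F$ as a function of $(a,F_n^1,\ldots,F_n^{j-1})$. For $j\le k$ put
\[
 \Gamma_j:=\gap(y_j;c_j+F_n^j).
\]
Since $F_n^j$ is independent of $(a,F_n^1,\ldots,F_n^{j-1})$, definition \eqref{eq:gamma} gives
\begin{equation}\label{eq:cond}
 \E[\Gamma_j\mid a,F_n^1,\ldots,F_n^{j-1}]\le\gamma_n(\C).
\end{equation}

Apply Lemma~\ref{lem:transfer} with $A=c_j+F$ and $B=c_j+F_n^j$, whose sum is $c_{j+1}+F$. For every $x\in\X$,
\[
 \gap(x;c_j+F)\le\gap(x;c_{j+1}+F)+\Gamma_j .
\]
Sum these inequalities at $y:=y_{k+1}$, where $\gap(y;c_{k+1}+F)=0$. As $0\le\lambda a^Tx\le\lambda d$ on $\X$, we obtain
\begin{equation}\label{eq:ideal}
 G(y)\le\gap(y;c_1+F)+\lambda d\le\sum_{j=1}^k\Gamma_j+\lambda d .
\end{equation}

It remains to compare $\hat x$ with $y$. The point $y$ minimizes $H+2^{-k}F$, and $F$ varies by at most $\Lambda d$ on $\X$. So $y$, like $\hat x$, is $\eta$-optimal for $H$. By \eqref{eq:par}, $\eta\le\delta^3/(1024\Lambda^2d^3)$. Lemma~\ref{lem:isolation}, applied conditionally on the replications, therefore gives $\|\hat x-y\|_1\le\Delta$ with
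\[
 \E[\Delta]\le d\sqrt{8\eta/\lambda}\le\frac{\delta}{4\Lambda}.
\]
We have $F(\hat x)-F(y)\le\Lambda\Delta$ and $c(\hat x)-c(y)\le\eta+\lambda d+\Lambda\Delta$. The latter is immediate if $c$ is $\Lambda$-Lipschitz. If the $F_n^j$ are $\Lambda$-Lipschitz, it follows from $H(\hat x)\le H(y)+\eta$, because the weights sum to less than one. Together with \eqref{eq:ideal}, this yields
\begin{equation}\label{eq:path}
 G(\hat x)\le\sum_{j=1}^k\Gamma_j+R,\qquad R:=2\lambda d+\eta+2\Lambda\Delta .
\end{equation}
Finally, $\E[R]\le\delta/4+\delta/4+\delta/2=\delta$. Take expectations and use \eqref{eq:cond}.
\end{proof}

The proof never uses how $F_n$ is generated. Each replication may come from Latin hypercube sampling or randomized quasi-Monte Carlo, or from a scenario tree for a multi-stage problem with first-stage decision $x$.

\begin{example}[Convex programs with any sampling scheme]\label{ex:convex}
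Let $\X$ be convex, with diameter $D$ in some norm. Let $F$ and $F_n$ be convex on a neighborhood of $\X$, with $F$ differentiable, and let $g_n(y)\in\partial F_n(y)$. If $y$ minimizes $\ell+F$ with $\ell(x)=v^Tx$, then $(v+\nabla F(y))^T(x-y)\ge0$ on $\X$. Hence $\gap(y;\ell+F_n)\le\max_{x\in\X}(\nabla F(y)-g_n(y))^T(x-y)$, and Theorem~\ref{thm:main} gives, for linear $c$,
\[
 \E[G(\hat x)]\le kD\,\sup_{y\in\X}\E\|g_n(y)-\nabla F(y)\|_*+\delta .
\]
The supremum is outside the expectation. Thus any rate that a variance reduction technique achieves for the subgradient at a fixed point is inherited by the solution.
\end{example}

\section{A probabilistic upper bound on the optimality gap}\label{sec:prob}

Inequality \eqref{eq:path} holds for every realization, so it also controls the tail of $G(\hat x)$.

\begin{corollary}[Probabilistic bound]\label{cor:prob}
Assume the hypotheses of Theorem~\ref{thm:main}. Suppose that the scenarios are i.i.d., and that replacing one of them changes $F_n(x)$ by at most $\kappa/n$ for every $x$. Then, for $\alpha\in(0,1)$, with probability at least $1-\alpha$,
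\[
 G(\hat x)\le k\,\gamma_n(\C)+\kappa\sqrt{\frac{2k\ln(2/\alpha)}{n}}+\frac{2\delta}{\alpha}.
\]
\end{corollary}
\begin{proof}
Condition on $a$ and on the first $j-1$ replications. Replacing one scenario of replication $j$ changes $\Gamma_j$ by at most $2\kappa/n$. By the bounded differences inequality \cite{McD} and \eqref{eq:cond}, the conditional mean of $e^{t\Gamma_j}$ is at most $\exp(t\gamma_n(\C)+t^2\kappa^2/(2n))$ for $t>0$. Iterating over $j$ and applying Chernoff's bound shows that $\sum_j\Gamma_j$ exceeds the sum of the first two terms with probability at most $\alpha/2$. By Markov's inequality, $R>2\delta/\alpha$ has probability at most $\alpha/2$.
\end{proof}

Computing $\hat x$ requires neither $\gamma_n$ nor $\C$. When $\gamma_n$ is unknown, the quality of $\hat x$ can be established afterwards.

\paragraph{Recipe for computing and assessing a solution:}
\begin{enumerate}
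\item Choose $\delta$ and an upper bound $\Lambda$ on the Lipschitz constant, and set $k,\lambda,\eta$ by \eqref{eq:par}.
\item Draw $a$ and $k$ independent samples of size $n$.
\item Solve \eqref{eq:H} to accuracy $\eta$ to obtain $\hat x$.
\item Assess $\hat x$ on new samples, by \cite{BM,MMW} if $\rho=\E$ and by \cite{BKM} if $\rho$ has the form \eqref{eq:min}.
\end{enumerate}

\begin{remark}
The estimator of \cite{BKM} in step 4 is $G_{n,m}=c(\hat x)+\E^n[r(f_{\hat x},u_m^*)]-\min_{\X}(c+F_n)$, with $u_m^*$ fitted on a fresh sample of size $m$. Its mean is $\E[G(\hat x)]+\beta_n(c)+\varepsilon_m$, where $\varepsilon_m\ge0$ is the bias due to $u_m^*$. No candidate can bring this mean below $\beta_n(c)$. By \eqref{eq:bias} and Theorem~\ref{thm:main}, ours brings it to at most $(k+1)\sup_{c'\in\C}\beta_n(c')+\delta+\varepsilon_m$.
\end{remark}

\begin{remark}
Problem \eqref{eq:H} has $N=kn$ scenarios and the same structure as the ordinary SAA, with one copy of $u$ per replication under \eqref{eq:min}. Its smallest weight and the relative accuracy $\eta/\Lambda$ are inverse polynomial in $d$ and $\Lambda/\delta$. Overestimating $\Lambda$ by a polynomial factor adds only a logarithmic term to $k$.
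\end{remark}

\begin{remark}
The improvement is due to the weights. For $\delta$ a small multiple of $N^{-3/2}$, the equally weighted SAA with the same perturbation still fails on the example of \cite{BL}. On that example, Proposition~\ref{prop:coherent} below shows that \eqref{eq:H} has expected gap $O(N^{-1/2}\log^{3/2}N)$.
\end{remark}

\section{Optimality of the weighted approximation}\label{sec:optimal}

\subsection{Minimax rates}

We now compare \eqref{eq:H} with all other methods. Sampling is i.i.d.\ and $\rho$ has the form \eqref{eq:min}. For a distribution $Q$ on $\Xi$, let
\[
 \Phi_Q(x):=\min_{u\in\mathcal U}\E_Q[r(f(x,\xi),u)],
\]
so that $F=\Phi_{\Prob}$. As a minimum of linear functions of $Q$, this is concave in $Q$. We assume that the functions $\Phi_Q$ are uniformly bounded and $\Lambda$-Lipschitz in the $\ell_1$-norm. This holds if the scenario costs have these properties and $\rho$ is monotone and translation equivariant. We also fix a family $\C$ that is admissible for every $\Prob$ and $n$.

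Define
\[
 e_m:=\sup_{c\in\C}\ \inf_{\mathcal A}\ \sup_{\Prob}\ \E\big[G(\mathcal A(\xi^1,\ldots,\xi^m))\big],\qquad
 b_m:=\sup_{\Prob}\ \sup_{x\in\X}\big(F(x)-\E[F_m(x)]\big).
\]
Here $\Prob$ ranges over all distributions on $\Xi$, and $\mathcal A$ over all randomized methods that map $m\ge0$ scenarios to a point of $\X$. A method may depend on $c$, $f$, $\rho$ and $\X$, and its computational effort is unrestricted. Thus $e_m$ is the minimax optimality gap. The quantity $b_m$ is the plug-in bias at a fixed decision identified in \cite{BKM}, and it vanishes when $\rho=\E$.

The next proof refines the subsampling argument of \cite{SSSS}. We bound the contribution of the subsample by a smaller SAA value, and the resulting recursion preserves rates.

\begin{proposition}[A good method forces a small bias]\label{prop:converse}
For every $\Prob$, every $c\in\C$ and every $n=2^p$,
\[
 \beta_n(c)\le\frac1n\Big(e_0+b_1+\sum_{i=0}^{p-1}2^i\,(2e_{2^i}+b_{2^i})\Big).
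\]
\end{proposition}
\begin{proof}
Write $\beta_m=\beta_m(c)$. Fix $m\ge1$ and $\varepsilon>0$, and take a method $\mathcal A$ whose expected gap is at most $e_m+\varepsilon$ under every distribution. Draw $\xi^1,\ldots,\xi^{2m}$ from $\Prob$, and let $Q$ be their empirical distribution. Independently draw $m$ uniform indices from $\{1,\ldots,2m\}$ with replacement, and let $\tilde x$ be the output of $\mathcal A$ on the corresponding scenarios. Conditionally on $\xi^1,\ldots,\xi^{2m}$, these scenarios are i.i.d.\ from $Q$. Hence
\begin{equation}\label{eq:up}
 \E[(c+\Phi_Q)(\tilde x)]\le\E\big[\min_{\X}(c+\Phi_Q)\big]+e_m+\varepsilon=z^*-\beta_{2m}+e_m+\varepsilon .
\end{equation}

Enlarge the set of drawn indices to a set $I$ of size $m$, by a rule that depends only on the indices. Let $Q'$ and $Q''$ be the empirical distributions of the scenarios inside and outside $I$. Each comes from $m$ i.i.d.\ draws from $\Prob$, and $Q''$ is independent of $\tilde x$. Therefore
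\[
 \E[(c+\Phi_{Q'})(\tilde x)]\ge z^*-\beta_m,\qquad
 \E[(c+\Phi_{Q''})(\tilde x)]\ge\E[(c+F)(\tilde x)]-b_m\ge z^*-b_m .
\]
Concavity gives $\Phi_Q\ge(\Phi_{Q'}+\Phi_{Q''})/2$. Comparing with \eqref{eq:up} and letting $\varepsilon\to0$, we find
\[
 2m\,\beta_{2m}\le m\,\beta_m+m\,(2e_m+b_m).
\]

To start the recursion, let $\tilde x$ be the output of a method that uses no scenarios and has expected gap at most $e_0+\varepsilon$ under every distribution. Applying this guarantee to point masses gives $z^*-b_1\le\E[(c+F_1)(\tilde x)]\le z^*-\beta_1+e_0+\varepsilon$. So $\beta_1\le e_0+b_1$. Now sum the recursion over $m=1,2,4,\ldots,n/2$.
\end{proof}

\begin{theorem}[Near minimax optimality]\label{thm:minimax}
In the setting of this subsection, let $n=2^p$, and let $\hat x$ be computed from $N=kn$ scenarios as in Theorem~\ref{thm:main}. The following hold for every $\Prob$ and every $c\in\C$.
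\begin{enumerate}
\item[(i)] Let $0<s\le1$. If $e_0\le K$ and $e_m+b_m\le Km^{-s}$ for $1\le m\le n$, then
\[
 \E[G(\hat x)]\le2C_s\,k^{1+s}\,KN^{-s}+\delta,\qquad C_s:=\sum_{i=0}^p2^{-i(1-s)} .
\]
Here $C_1=p+1$, and $C_s\le(1-2^{s-1})^{-1}$ for $s<1$.
\item[(ii)] If $\rho=\E$ and some scenario $\xi^0$ has a cost that does not depend on $x$, then
\[
 \E[G(\hat x)]\le4k^2(2p+1)\,e_N+\delta .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main} and \eqref{eq:bias}, $\E[G(\hat x)]\le k\sup_{c'\in\C}\beta_n(c')+\delta$. For (i), Proposition~\ref{prop:converse} gives
\[
 \beta_n(c')\le\frac{2K}{n}\Big(1+\sum_{i=0}^{p-1}2^{i(1-s)}\Big)\le\frac{2K}{n}\sum_{i=0}^{p}2^{i(1-s)}=2C_sKn^{-s},
\]
and we substitute $n=N/k$.

For (ii), we first show that
\begin{equation}\label{eq:thin}
 (m+1)\,e_m\le4N\,e_N,\qquad 0\le m<N .
\end{equation}
Let $\tau:=(m+1)/(2N)$ and $c'\in\C$. Take a method $\mathcal A$ for the cost $\tau c'\in\C$ that uses $N$ scenarios and has expected gap at most $e_N+\varepsilon$ under every distribution. Feed it scenarios that are drawn from $\Prob$ with probability $\tau$ and equal $\xi^0$ otherwise. The objective of this diluted problem is $\tau(c'+F)$ plus a constant. So the output of $\mathcal A$ has expected gap at most $(e_N+\varepsilon)/\tau$ for $c'+F$.

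By Markov's inequality, the event that at most $m$ of the scenarios are drawn from $\Prob$ has probability at least $1/2$. Gaps are non-negative, so conditioning on this event at most doubles the expected gap. The conditioned experiment can be simulated from $m$ draws without knowing $\Prob$. Thus $e_m\le2e_N/\tau$, which is \eqref{eq:thin}.

Since $b_m=0$, Proposition~\ref{prop:converse} and \eqref{eq:thin} give $\beta_n(c')\le(4N/n)(1+2p)\,e_N$. This proves (ii).
\end{proof}

In the setting of (ii), the proof shows that the worst-case bias $\bar\beta_n:=\sup_{\Prob}\sup_{c\in\C}\beta_n(c)$ of the lower bound of \cite{MMW} satisfies
\[
 \frac{\bar\beta_n}{4k(2p+1)}\ \le\ e_{kn}\ \le\ k\,\bar\beta_n+\delta .
\]
So this bias measures the statistical difficulty of the family, up to logarithms. For a family of type (b), the statement concerns one fixed convex function $f$, such as the recourse function of a given two-stage linear program. It is not a worst case over a class of functions. The term $b_m$ in (i) is $O(m^{-1/2})$ for the spectral risk measures covered by \eqref{eq:lip} below. For these it does not restrict any exponent $s\le1/2$.

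\subsection{Sharpness of the logarithmic factor}

The factor $k$ in Theorem~\ref{thm:main} cannot be avoided by choosing a different method.

\begin{proposition}[The factor $k$ is necessary]\label{prop:sharp}
Let $J$ and $N$ be positive integers. There are a problem with $d=2$, $c=0$, $\Lambda=2^J$ and $\rho$ a conditional value-at-risk, and distributions $\Prob_\theta$, $\theta\in[0,1)$, with the following properties under i.i.d.\ sampling.
\begin{enumerate}
\item[(i)] Each $\Prob_\theta$ has an admissible family $\C_\theta$ with $\gamma_n(\C_\theta)\le2/J$ for all $n\le N$.
\item[(ii)] Every method that uses $N$ scenarios has expected gap at least $1/8$ under some $\Prob_\theta$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\X$ be the circle of points $x(t)=\frac12(1+\cos2\pi t,\,1+\sin2\pi t)$. Write $\langle t\rangle$ for the distance from $t$ to the nearest integer, and put
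\[
 \phi_\theta(x(t)):=\frac1J\sum_{i=0}^{J-1}\big\langle2^i(t-\theta)\big\rangle .
\]
This function has minimum $0$. It is $2^J$-Lipschitz because $\|x(t)-x(t')\|_1\ge2\langle t-t'\rangle$. The scenarios are the numbers $\theta\in[0,1)$, with cost $\phi_\theta$, and a symbol $*$, with cost $0$. Let $q:=1/(2N)$, let $\Prob_\theta$ put mass $q$ on $\theta$ and mass $1-q$ on $*$, and let $\rho=\cvar_{1-q}$. Then $F=\phi_\theta$. For $n\le N$, we have $F_n=\phi_\theta$ if $\theta$ is sampled and $F_n=0$ otherwise. So $\C_\theta:=\{\ell+\tau\phi_\theta:\ell\text{ linear},\ \tau\ge0\}$ is admissible.

We claim that if $\ell$ is linear and $y=x(t)$ minimizes $\ell+\phi_\theta$, then $\gap(y;\ell)\le2/J$. Let $x(t_0)$ minimize $\ell$ and put $s:=\langle t-t_0\rangle$. Then $\gap(y;\ell)=A\sin^2(\pi s)$, where $A\ge0$ depends only on $\ell$. We may assume $s>0$. Choose $j$ with $s/2<2^{-j}\le s$, and move $t$ toward $t_0$ by $2^{-j}$. Since $\sin^2(\pi s/2)\le\frac12\sin^2(\pi s)$ for $s\le1/2$, this lowers $\ell$ by at least $\frac12\gap(y;\ell)$. The terms of $\phi_\theta$ with $i\ge j$ do not change, so $\phi_\theta$ rises by at most $J^{-1}\sum_{i<j}2^{i-j}\le1/J$. Optimality of $y$ proves the claim.

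Now let $c'=\ell+\tau\phi_\theta$, and let $y$ minimize $c'+F$. Then $y$ minimizes $\ell/(\tau+1)+\phi_\theta$, and
\[
 c'=\frac{\tau}{\tau+1}\,(c'+F)+\frac{\ell}{\tau+1}.
\]
The gap is subadditive in the objective, so $\gap(y;c')\le\gap(y;\ell/(\tau+1))\le2/J$. Since $\gap(y;c'+F_n)$ equals either $\gap(y;c')$ or $0$, this proves (i).

For (ii), take $\theta$ uniform on $[0,1)$. With probability at least $1/2$, independently of $\theta$, all $N$ scenarios equal $*$. On this event the output is independent of $\theta$, and its gap has mean $1/4$.
\end{proof}

With $\delta=1/16$, this problem has $k=3J+26$, while any guarantee of the form $k'\gamma_n+\delta$ requires $k'\ge J/32$. In the risk-neutral case, the following version of an example from \cite{SSSS} shows that no choice of weights removes the dependence on $\log d$.

\begin{example}[Weighted SAAs need $\log_2d$ scenarios]
Let $\X=\{x\ge0:\|x\|_2\le1\}$ and $c(x)=-\sum_ix_i/(4\sqrt d)$. Let $\xi$ be uniform on $\{0,1\}^d$, and let $f(x,\xi)=(\sum_i\xi_ix_i^2)^{1/2}$ and $\rho=\E$. Consider any non-negative scenario weights, and any linear perturbation with coefficients below $1/(4\sqrt d)$. If $N\le\log_2d$, then with probability at least $1-1/e$ some coordinate of $\xi$ is zero in all $N$ scenarios. In that case the sample objective has a negative minimum. It is positively homogeneous, so each minimizer $x$ has norm one. As $F(x)\ge\E[f(x,\xi)^2]=1/2$ and $z^*\le0$, we get $G(x)\ge1/4$.
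\end{example}

\section{Application to law invariant coherent risk measures}\label{sec:coherent}

Theorem~\ref{thm:main} does not require the representation \eqref{eq:min}. We close by applying it to
\begin{equation}\label{eq:kusuoka}
 \rho(Y)=\sup_{\mu\in\mathcal M}\int_{[0,1)}\cvar_\nu(Y)\,d\mu(\nu),\qquad
 \kappa:=\sup_{\mu\in\mathcal M}\int_{[0,1)}\frac{d\mu(\nu)}{1-\nu}<\infty,
\end{equation}
where $\mathcal M$ is a set of probability measures. For $Y\in[0,1]$ we have $\cvar_\nu(Y)=\int_0^1\min\{1,\Prob(Y>t)/(1-\nu)\}\,dt$. Hence, for $Y,Y'\in[0,1]$,
\begin{equation}\label{eq:lip}
 |\rho(Y)-\rho(Y')|\le\kappa\int_0^1|\Prob(Y>t)-\Prob(Y'>t)|\,dt .
\end{equation}
Let $0\le f\le1$ and let sampling be i.i.d. By \eqref{eq:lip}, replacing one scenario changes $F_n(x)$ by at most $\kappa/n$, and $\E|F_n(x)-F(x)|\le\kappa/(2\sqrt n)$.

Let $\X\subseteq\{0,1\}^{d_0}\times[0,1]^{d-d_0}$. A \emph{slice} is a nonempty part of $\X$ obtained by fixing the $d_0$ binary variables. For a norm $\|\cdot\|$ on $\R^d$ and independent uniform signs $\sigma_i$, define as in \cite{CLY}
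\[
 \Rad_n:=\sup_{\|g_1\|_*,\ldots,\|g_n\|_*\le1}\ \E\Big\|\frac1n\sum_{i=1}^n\sigma_ig_i\Big\|_* .
\]
The next proof adapts the single-point argument of \cite{GJN}. We take $\Prob$ with finite support so that elementary subdifferential calculus applies. The size of the support does not enter the bound.

\begin{proposition}[Mixed-binary programs]\label{prop:coherent}
Let $\rho$ be as in \eqref{eq:kusuoka}, let $0\le f\le1$, and let $\Prob$ have finite support. Suppose that each slice is convex with diameter at most $D$, and that each $f(\cdot,\xi)$ is convex and $L$-Lipschitz on each slice, both in the norm $\|\cdot\|$. Then the cone $\C$ of costs that are convex on each slice is admissible, and
\[
 \gamma_n(\C)\le\kappa\Big(2LD\Rad_n+\frac{1+\sqrt{d_0}}{\sqrt n}\Big).
\]
\end{proposition}
\begin{proof}
Since $\rho$ is convex and monotone, $F_n$ is convex on each slice, so $\C$ is admissible. Fix $c\in\C$ and a slice $S$, and let $y$ minimize $c+F$ on $S$. Extend each $f(\cdot,\xi)$ from $S$ to a convex $L$-Lipschitz function on $\R^d$, and extend $F$ accordingly. The sum rule gives $v\in\partial F(y)$ with $c(x)+v^T(x-y)\ge c(y)$ on $S$. By the chain rule for a monotone convex outer function \cite[Theorem~D.4.3.1]{HUL}, we can write $v=\E[Zg]$, where $g(\xi)\in\partial f(y,\xi)$ and $Z=Z(\xi)$ is a subgradient of $\rho$ at $f_y$. By positive homogeneity, $\E[Zf_y]=F(y)$ and $\E[ZY]\le\rho(Y)$ for every function $Y$ of $\xi$. Testing the latter on indicators and their negatives gives $0\le Z\le\kappa$.

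Let $W$ be the $1$-Wasserstein distance between the empirical law and the true law of $Z$. It is the $L_1$-distance between their distribution functions, so $\E[W]\le\kappa/(2\sqrt n)$. For a fixed sample, couple a draw $\xi'$ from the empirical distribution with a draw $\xi''$ from $\Prob$ so that $\E|Z(\xi')-Z(\xi'')|=W$. For $x\in S$ and $Y:=f(x,\xi')$,
\[
 \E^n[Zf_x]-W\le\E[Z(\xi'')Y]\le\rho\big(\E[Y\mid\xi'']\big)\le\rho(Y)=F_n(x).
\]
The last inequality holds because conditioning does not increase $\cvar_\nu$. It follows that, for all $x\in S$,
\begin{align*}
 c(x)+F_n(x)&\ge c(x)+\E^n[Zf_y]+\E^n[Zg]^T(x-y)-W\\
 &\ge c(y)+\E^n[Zf_y]-D\,\|\E^n[Zg]-v\|_*-W .
\end{align*}
By symmetrization, $\E\|\E^n[Zg]-v\|_*\le2\kappa L\Rad_n$. So $V_S:=\min_S(c+F_n)$ satisfies
\[
 \E[V_S]\ge z^*-2\kappa LD\Rad_n-\frac{\kappa}{2\sqrt n}.
\]
By bounded differences, each $V_S$ is sub-Gaussian with variance proxy $\kappa^2/(4n)$. There are at most $2^{d_0}$ slices, so $\E[\min_SV_S]\ge\min_S\E[V_S]-\kappa\sqrt{d_0/n}$. Finally, every minimizer $x^*$ of $c+F$ on $\X$ has $\E[(c+F_n)(x^*)]\le z^*+\kappa/(2\sqrt n)$. Subtracting gives the result.
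\end{proof}

Theorem~\ref{thm:main} and Corollary~\ref{cor:prob} now apply with $\Lambda=\max\{1,L\max_i\|\mathbf e_i\|\}$. In the Euclidean norm, $\Rad_n\le n^{-1/2}$, and the expected gap with $N$ scenarios is at most
\[
 \kappa\,k^{3/2}\,\frac{2LD+1+\sqrt{d_0}}{\sqrt N}+\delta .
\]
The number of continuous variables enters only through the logarithm in $k$. Moreover, \eqref{eq:H} does not involve the norm, so the same solution satisfies the corresponding bound for every norm.

Three questions remain open. Proposition~\ref{prop:sharp} shows that Theorem~\ref{thm:main} is sharp, but we do not know how many of the logarithmic factors in Theorem~\ref{thm:minimax} are needed. Proposition~\ref{prop:converse} uses concavity in the distribution, so minimax optimality is not established for risk measures of the form \eqref{eq:kusuoka} that lack a representation \eqref{eq:min}. Finally, the constants in \eqref{eq:par} are conservative, and we have not investigated whether a few replications already help at practical sample sizes.

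\begin{thebibliography}{99}

\bibitem{AZ} Allen-Zhu, Z.: How to make the gradients small stochastically: even faster convex and nonconvex SGD. In: Advances in Neural Information Processing Systems (2018)

\bibitem{BM} Bayraksan, G., Morton, D.P.: Assessing solution quality in stochastic programs. Mathematical Programming 108, 495--514 (2006)

\bibitem{BKM} van Beesten, E.R., Koning, N.W., Morton, D.P.: Assessing solution quality in risk-averse stochastic programs. arXiv:2408.15690 (2024)

\bibitem{Birge} Birge, J.R.: Uses of sub-sample estimates to reduce errors in stochastic optimization models. arXiv:2310.07052 (2023)

\bibitem{BL} Burla, T., Livni, R.: All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350 (2026)

\bibitem{CLY} Carmon, D., Livni, R., Yehudayoff, A.: The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398 (2023)

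\bibitem{CZMB} Cheng, H., Zheng, Y., Molinaro, M., Basu, A.: Sample complexity of stochastic optimization with integer variables. arXiv:2605.07239 (2026)

\bibitem{DDXZ} Davis, D., Drusvyatskiy, D., Xiao, L., Zhang, J.: From low probability to high confidence in stochastic convex optimization. Journal of Machine Learning Research 22 (2021)

\bibitem{Feldman} Feldman, V.: Generalization of ERM in stochastic convex optimization: the dimension strikes back. In: Advances in Neural Information Processing Systems (2016)

\bibitem{FKT} Feldman, V., Koren, T., Talwar, K.: Private stochastic convex optimization: optimal rates in linear time. In: ACM Symposium on Theory of Computing (2020)

\bibitem{GJN} Guigues, V., Juditsky, A., Nemirovski, A.: Non-asymptotic confidence bounds for the optimal value of a stochastic program. arXiv:1601.07592 (2016)

\bibitem{HUL} Hiriart-Urruty, J.-B., Lemar\'echal, C.: Fundamentals of Convex Analysis. Springer (2001)

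\bibitem{KV} Kalai, A., Vempala, S.: Efficient algorithms for online decision problems. Journal of Computer and System Sciences 71, 291--307 (2005)

\bibitem{KSH} Kleywegt, A.J., Shapiro, A., Homem-de-Mello, T.: The sample average approximation method for stochastic discrete optimization. SIAM Journal on Optimization 12, 479--502 (2002)

\bibitem{LQ} Lam, H., Qian, H.: Bounding optimality gap in stochastic optimization via bagging: statistical efficiency and stability. arXiv:1810.02905 (2018)

\bibitem{MMW} Mak, W.K., Morton, D.P., Wood, R.K.: Monte Carlo bounding techniques for determining solution quality in stochastic programs. Operations Research Letters 24, 47--56 (1999)

\bibitem{McD} McDiarmid, C.: On the method of bounded differences. In: Surveys in Combinatorics, pp.\ 148--188. Cambridge University Press (1989)

\bibitem{MVV} Mulmuley, K., Vazirani, U.V., Vazirani, V.V.: Matching is as easy as matrix inversion. Combinatorica 7, 105--113 (1987)

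\bibitem{NJLS} Nemirovski, A., Juditsky, A., Lan, G., Shapiro, A.: Robust stochastic approximation approach to stochastic programming. SIAM Journal on Optimization 19, 1574--1609 (2009)

\bibitem{RW} Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer (1998)

\bibitem{SSSS} Shalev-Shwartz, S., Shamir, O., Srebro, N., Sridharan, K.: Learnability, stability and uniform convergence. Journal of Machine Learning Research 11, 2635--2670 (2010)

\bibitem{SN} Suggala, A.S., Netrapalli, P.: Online non-convex learning: following the perturbed leader is optimal. In: Algorithmic Learning Theory (2020)

\bibitem{YY} Yang, H., Yuan, M.: Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007 (2026)

\end{thebibliography}

\end{document}
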